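# On the Oracle Complexity of Offline Decision-Making: Two Layers Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

With a Bellman-complete value class, a bounded policy transfer coefficient makes offline reinforcement learning sample-efficient. We determine what access to the class a learner needs in order to realize this guarantee.

Optimizing over one layer of the class at a time is not enough. With two actions, horizon two, pseudo-dimension $d$ and a constant transfer factor, every such learner needs $2^{\Omega(d)}$ oracle calls, however much data it has. Optimizing over two layers at a time is enough, for every horizon and every transfer exponent $\rho$.

For single-layer learners we also find the minimax number of calls at a fixed horizon and number of actions. It is $\widetilde\Theta(\bar C/\epsilon^{2\rho})$, where $\bar C$ is the transfer factor of the *convex hull* of the class.

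## 1 Introduction

Offline reinforcement learning (RL) aims to turn logged data into good policies with the tools of supervised learning. When the data cover every policy, fitted Q-iteration does this with one regression per time step (Munos & Szepesvári, 2008; Chen & Jiang, 2019).

Logged data rarely cover every policy, and the required coverage has been weakened repeatedly:

- Single-policy concentrability bounds the density ratio of one comparator (Rashidinejad et al., 2021).
- Bellman residual ratios compare only squared errors within the value class (Xie et al., 2021).
- Transfer coefficients control only the comparator's *average* error (Song et al., 2022).
- Nguyen-Tang & Arora (2024), building on Hanneke & Kpotufe (2019), add an exponent. They propose the resulting *policy transfer coefficients*, together with the pseudo-dimension, as the measure of statistical complexity.

For general classes, the algorithms that exploit these notions optimize a pessimistic critic jointly over all $H$ layers of the value class. This is tractable for linear classes (Zanette et al., 2021). Other approaches need pointwise uncertainty bonuses (Jin et al., 2021) or a second class that models density ratios (Zhan et al., 2022; Zhu et al., 2023); see Jiang & Xie (2025) for a survey.

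In online RL, regression oracles are known to be insufficient for exploration (Golowich et al., 2024), and Rohatgi & Foster (2025) identify a minimal oracle for block MDPs. Those results concern the cost of collecting data. We ask the corresponding question when good data are already available:

*Which optimization problems over the value class must a learner solve in order to compete with a policy that has a bounded transfer coefficient?*

We measure an oracle by its *width*, the number of layers it optimizes over at once. Our results are the following.

- **Width one is exponentially inefficient** (Theorem 4.1). This holds already at horizon two, and for arbitrary computation within a layer. It excludes black-box reductions to layerwise regression, confidence widths or bandit pessimism. For long horizons, a similar bound holds under squared-error coverage (Theorem 4.2).
- **Width two suffices** (Theorem 5.1). Polynomially many samples and calls are enough for every horizon. The proof rests on a structural fact: under completeness, policy transfer forces a density-ratio bound on the states where actions matter (Proposition 3.2).
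- **Convexification is the price of width one** (Corollary 5.4). The minimax number of calls is $\widetilde\Theta(\bar C/\epsilon^{2\rho})$. Even when $\bar C=\infty$, the number of calls is polynomial in the linear dimension of the class (Theorem 5.2).
- **Combining offline and online data gives an exponential gain** over either source alone, once oracle calls are counted (Corollary 6.1).

Sections 2 and 3 give the model and the coverage conditions. Sections 4 and 5 state the lower and upper bounds, and Section 6 treats hybrid learning. Longer proofs are in the appendices.

## 2 Background and Problem Formulation

### 2.1 Episodic MDPs and offline data

An MDP has finite state spaces $\mathcal X_1,\dots,\mathcal X_H$, a set of $K\ge2$ actions, an unknown initial law, and rewards in $[0,1]$. No upper bound below depends on the number of states.

Policies are Markov and may be stochastic. We write $V^\pi$ for the expected return, $Q_h^\pi$ for the action values, and $f(x,\pi)=\sum_a\pi_h(a|x)f(x,a)$. The Bellman operator is
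$$\mathcal T_h^\pi f(x,a)=\mathbb E[r_h+f(x_{h+1},\pi)\mid x_h=x,\ a_h=a].$$

The learner receives $n$ independent trajectories from an unknown behavior policy $\mu$. It then acts in one fresh episode. Its suboptimality $\mathrm{SubOpt}^\pi$ is $V^\pi$ minus its expected return, where the expectation also covers the data and the learner's randomness.

### 2.2 Function approximation

The classes $\mathcal F_h\subseteq[0,H-h+1]^{\mathcal X_h\times\mathcal A}$ are compact, and $\mathcal F_{H+1}=\{0\}$. The following assumption holds throughout, including in the lower bounds.

**Assumption 2.1.** For all $h$ and $\pi$, we have $\mathcal T_h^\pi\mathcal F_{h+1}\subseteq\mathcal F_h$. Each $\mathcal F_h$ has pseudo-dimension at most $d$, where $d\ge1$.

In particular $Q_h^\pi\in\mathcal F_h$. This is the setting of Nguyen-Tang & Arora (2024), with two conventions changed. Their per-action pseudo-dimension $d_0$ gives $d\le Kd_0$, and their fixed initial state is obtained by adding a dummy layer.

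### 2.3 Oracles

The learner knows the numerical parameters of the problem, but reaches the classes only through calls.

**Definition 2.2.** A *call* names some layers and returns a tuple of functions from their classes. Its *width* is the number of layers named, and its *cost* is the number of functions returned. There are two kinds.

- In an *optimization call*, the learner specifies any lower semicontinuous objective on tuples, with the value $+\infty$ encoding constraints. It receives a minimizer, with ties broken by the oracle. It may evaluate the returned functions exactly, anywhere, at no cost.
- In a *general call*, the learner specifies any rule that maps the named classes to a tuple of their members. It may evaluate these functions anywhere, at no cost, to $b$ bits of precision.

A learner with *budget* $q$ makes calls of total cost at most $q$, including any calls made during the fresh episode. If it makes only optimization calls, we set $b=0$.

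Weighted least squares with real labels, which we call *regression*, is an optimization call of width one. General calls include minimax and posterior-sampling oracles. Their precision limit stops one real parameter from encoding a whole class. The usual pessimistic critic has width $H$.

**Notation.** For a function $g$ on layer $h$, let $\mathbb E_\pi g=\mathbb E_\pi g(x_h,a_h)$. Let $\langle g,g'\rangle=\mathbb E_\mu[gg']$, with norm $\|\cdot\|$. Let $\mathrm{rg}\,g(x)=\max_ag(x,a)-\min_ag(x,a)$. The symbol $\lesssim$ hides absolute constants, $c$ is a sufficiently small absolute constant, and $\epsilon\in(0,1/2]$.

## 3 Policy Transfer Across Layers

**Definition 3.1.** Let $\rho\ge1$. A policy $\pi$ has *transfer* $(\rho,C)$ if
$$|\mathbb E_\pi(f-g)|^{2\rho}\le C\|f-g\|^2\qquad\text{for all }h\text{ and }f,g\in\mathcal F_h.\tag{1}$$
It has *convex transfer* $(\rho,\bar C)$ if (1) holds on $\mathrm{conv}\,\mathcal F_h$ with factor $\bar C$. It has *squared transfer* $C$ if $\mathbb E_\pi(f-g)^2\le C\|f-g\|^2$ for all $h$ and $f,g\in\mathcal F_h$.

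Condition (1) is that of Nguyen-Tang & Arora (2024). Since the classes are bounded, a smaller exponent implies exponent one with a larger factor. In upper bounds we take $C,\bar C\ge1$ and write
$$\psi(s)=(Cs^2)^{1/(2\rho)}.$$

### 3.1 Relations among the coverage conditions

Squared transfer $C$ implies transfer $(1,C)$. It also bounds the Bellman residual ratio of Xie et al. (2021), because residuals are differences of class members.

Concentrability $\kappa$ implies both squared transfer $\kappa$ and convex transfer $(1,\kappa)$. For convex classes, transfer and convex transfer coincide.

### 3.2 Transfer forces state coverage

In a bandit, (1) can hold when $\pi$ and $\mu$ have disjoint supports. In an MDP, it has a consequence for the states that $\pi$ visits.

Fix $\pi$. For $0\le h<k$, let $\nu_{h,k}$ be the law of $x_k$ when the first $h$ actions follow $\pi$ and the later ones follow $\mu$. Thus $\nu_{0,k}$ is the state law of $\mu$, and $\nu_{k-1,k}$ is that of $\pi$.

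For $1\le h<k$, let $P_{h,k}v(x,a)$ be the expectation of $v(x_k)$ when we start from $(x,a)$ at layer $h$ and then follow $\mu$. For a policy $p$ and $f\in\mathcal F_k$, put
$$R^p_{h,k}f=\mathcal T_h^\mu\cdots\mathcal T_{k-2}^\mu\mathcal T_{k-1}^pf\in\mathcal F_h .$$
The rewards cancel in differences, so
$$R^p_{h,k}f-R^{p'}_{h,k}f=P_{h,k}\big(f(\cdot,p)-f(\cdot,p')\big).\tag{2}$$
Finally, let $\sigma_h(g)=\mathbb E_\pi[g(x_h,\pi)-g(x_h,\mu)]$.

**Proposition 3.2.** Suppose $\pi$ has transfer $(\rho,C)$.

(a) For $1\le h<k$, $f\in\mathcal F_k$ and $U\subseteq\mathcal X_k$,
$$\nu_{h,k}(\mathbf 1_U\,\mathrm{rg}f)\le\psi\Big(H\sqrt{\nu_{0,k}(U)}\Big).$$

(b) If $u,u'\in\mathcal F_h$ and $\|u-u'\|\le s\le1$, then $|\sigma_h(u-u')|\le2\psi(s)$.

*Proof.* (a) Let $p$ maximize and $p'$ minimize $f(x,\cdot)$ on $U$, and let them agree elsewhere. By (2), $P_{h,k}(\mathbf 1_U\mathrm{rg}f)$ is a difference of two members of $\mathcal F_h$. Its mean under $\pi$ is the left side of the claim. Its norm is at most $H\sqrt{\nu_{0,k}(U)}$ by Jensen's inequality. Now apply (1).

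(b) The first term of $\sigma_h(u-u')$ is at most $\psi(s)$ in absolute value, by (1). For $h\ge2$, the second term equals $\mathbb E_\pi(\mathcal T^\mu_{h-1}u-\mathcal T^\mu_{h-1}u')$. That difference has norm at most $s$ by Jensen's inequality, so (1) applies again. For $h=1$, the second term is $\mathbb E_\mu(u-u')$, whose absolute value is at most $s\le\psi(s)$. ∎

Switching between the best and worst action to produce realizable functions is an idea of Weisz et al. (2023). Tkachuk et al. (2024) and Zheng (2026) combine it with logged rollouts, for linear classes under all-policy coverage. Here it is used to derive coverage.

## 4 Lower Bounds

In both theorems the comparator is an optimal policy $\pi^*$. The learner may know $\mu$ and may use unlimited computation between calls.

**Theorem 4.1.** Let $N\ge2$ and $\gamma\in(0,1]$, and let $n$ be arbitrary. Consider any width-one learner with budget
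$$q\le \frac{cN}{b+\log N}.$$
There is an instance with $H=K=2$ on which $\mathrm{SubOpt}^{\pi^*}\ge\gamma/10$, and which has the following properties.

1. Each $\mathcal F_h$ has pseudo-dimension $O(\log N)$ and spans at most $N+2$ dimensions.
2. The policy $\pi^*$ has transfer $(1,6)$.
3. The policy $\pi^*$ has convex transfer $(\rho,\,2(N+1)\gamma^{2\rho})$ for every $\rho\ge1$.

With $\gamma=1$ and $b=\mathrm{poly}(d)$, constant accuracy therefore requires budget $2^{\Omega(d)}$.

In the construction, each layer has $N$ candidate features. Either the two layers are independent, or one feature of the first layer determines one feature of the second. In the first case a risky final action is optimal. In the second case the best first action leads to exactly those states where the risky action fails.

Each layer, viewed alone, looks the same in both cases. The learner must therefore find a match between two long lists. The proof adapts the rectangle and direct-sum arguments for set disjointness (Razborov, 1992; Bar-Yossef et al., 2004).

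That construction uses cancellation inside the expectation in (1). With a long horizon, cancellation is unnecessary.

**Theorem 4.2.** Let $H\ge7$ and $n\le2^{H-7}$. Consider any width-one learner with budget
$$q\le \frac{c\,4^H}{H(b+H)}.$$
There is an instance with $K=2$ and $d=O(H)$ in which $\pi^*$ has squared transfer $6$ and $\mathrm{SubOpt}^{\pi^*}\ge1/10$.

Both proofs are in Appendix A.

## 5 Upper Bounds

### 5.1 Two layers suffice

One can split a joint critic into small blocks and use multipliers to make the blocks agree. This controls only their *averaged* disagreement, and (1) says nothing about averages of class members. We therefore choose the blocks so that disagreement enters only through differences between actions. For such differences, Proposition 3.2(a) gives a density-ratio bound, and this does survive averaging.

For the current policy $p$, write $\partial f=f(\cdot,p)-f(\cdot,\mu)$. The performance difference lemma (Kakade & Langford, 2002) gives
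$$Q_h^p=Q_h^\mu+\sum_{k>h}P_{h,k}\partial Q_k^p,\qquad V^p-V^\mu=\sum_k\mathbb E_\mu\,\partial Q_k^p.\tag{3}$$
Each summand involves at most two layers, and each becomes one block.

Let $\widehat{\mathbb E}$ be the mean over a batch of $m$ trajectories. For a label $Y$ computed from a trajectory, define the version space
$$\mathcal V_h(Y)=\Big\{u\in\mathcal F_h:\ \widehat{\mathbb E}(u-Y)^2\le\min_{u'\in\mathcal F_h}\widehat{\mathbb E}(u'-Y)^2+\beta\Big\}.$$
We use the labels
$$Y_h=\sum_{j\ge h}r_j,\qquad Y^p_{h,k}(f)=\sum_{j=h}^{k-1}r_j+f(x_k,p),\qquad Y^\mu_{h,k}(f)=\sum_{j=h}^{k-1}r_j+f(x_k,a_k).$$
Their regression functions are $Q_h^\mu$, $R^p_{h,k}f$ and $R^\mu_{h,k}f$, and none of the labels requires knowing $\mu$. For $1\le h<k\le H$, the block is
$$\mathcal B_{h,k}=\big\{(f,\,u-u'):\ f\in\mathcal F_k,\ u\in\mathcal V_h(Y^p_{h,k}(f)),\ u'\in\mathcal V_h(Y^\mu_{h,k}(f))\big\}.\tag{4}$$

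**Algorithm 1** (parameters $B,\beta,T,m$).

The actor runs Hedge over the $K$ actions at every state, as in Zanette et al. (2021) and Xie et al. (2021). For every $h<k$ and $x\in\mathcal X_k$, another copy of Hedge runs over the $2K$ vectors $\pm B\mathbf 1_a$. Its mean is the multiplier $\lambda_{h,k}(x,\cdot)$. All copies are stored implicitly through their past gains.

In each of $T$ rounds, with $p$ the actor's current policy:

1. Take a fresh batch of $m$ trajectories.
2. Choose $\bar Q_h\in\mathcal V_h(Y_h)$ and $(f_{h,k},G_{h,k})\in\mathcal B_{h,k}$ to minimize
$$\widehat L=\widehat{\mathbb E}\Big[\sum_k\big(\widehat Q_k(x_k,p)-\widehat Q_k(x_k,a_k)\big)+\sum_{h<k}\sum_a\lambda_{h,k}(x_k,a)\big(e_{h,k}(x_k,p)-e_{h,k}(x_k,a)\big)\Big],$$
where $\widehat Q_k=\bar Q_k+\sum_{l>k}G_{k,l}$ and $e_{h,k}=f_{h,k}-\widehat Q_k$.
3. Give action $a$ the gain $\widehat Q_h(x,a)$. Give the vector $\pm B\mathbf 1_a$ the gain $\pm B\big(e_{h,k}(x,p)-e_{h,k}(x,a)\big)$.

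Output one of the $T$ policies uniformly at random.

The objective $\widehat L$ is linear in the chosen functions. Step 2 therefore separates into $O(H^2)$ general calls of width at most two.

**Theorem 5.1.** For every $(\rho,C,\epsilon)$ there are parameters for which Algorithm 1 achieves $\mathrm{SubOpt}^\pi\le\epsilon$ for every $\pi$ with transfer $(\rho,C)$. It uses calls of width at most two, precision $b=O(\rho\log(CH/\epsilon))$, and
$$q\le(CH/\epsilon)^{O(\rho)}\log K,\qquad n\le d\,(CH/\epsilon)^{O(\rho)}\log K.$$

*Remark.* We do not invoke the sample bound of Nguyen-Tang & Arora (2024). Its proof bounds the covering number of $\{f(\cdot,\pi)\}$, over all $f$ and all policies, by covering numbers of $\mathcal F$. That step fails: for the single function $f(x,a)=a$ on actions $\{0,1\}$, the set is $[0,1]^{\mathcal X}$. Theorem 5.1 uses fresh batches instead, and supplies the polynomial sample bound that our separation needs.

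### 5.2 The price of one layer

The hard class of Theorem 4.1 has small pseudo-dimension but large linear dimension. The next result shows that this is unavoidable.

**Theorem 5.2.** Suppose each $\mathcal F_h$ spans at most $D$ dimensions. Then width-one optimization calls achieve $\mathrm{SubOpt}^\pi\le\epsilon$ for every $\pi$ with transfer $(\rho,C)$, using
$$n,\,q\le(DCH/\epsilon)^{O(\rho)}\log K.$$
The classes need not be convex.

The hard class also has a large convex transfer factor, and we can match that dependence up to a logarithm. We use the standard Lagrangian of off-policy evaluation (Uehara et al., 2020; Zhu et al., 2023), with primal-dual updates in the spirit of Gabbianelli et al. (2023). The weights are accumulated from regression residuals, so no weight class is needed.

**Algorithm 2** (parameters $\alpha,T,m$).

Start with $\omega_h=0$ for $h\in[H]$, and fix $\omega_0\equiv1$. In each of $T$ rounds, with $p$ the current Hedge policy:

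1. On a fresh batch, let $f_h\in\mathcal F_h$ minimize
$$\widehat{\mathbb E}\big[\omega_{h-1}(x_{h-1},a_{h-1})f(x_h,p)-\omega_h(x_h,a_h)f(x_h,a_h)\big].$$
2. On another fresh batch, let $g_h\in\mathcal F_h$ be the least-squares fit to $r_h+f_{h+1}(x_{h+1},p)$.
3. Set $\omega_h\leftarrow(1-1/T)\omega_h+(g_h-f_h)/(\alpha T)$, and update Hedge with the gains $f_h$.

Output one of the $T$ policies uniformly at random.

**Theorem 5.3.** For fixed $\rho$, Algorithm 2 achieves $\mathrm{SubOpt}^\pi\le\epsilon$ for every $\pi$ with convex transfer $(\rho,\bar C)$. It uses $2HT$ regression calls and $\widetilde O(dT^2)$ trajectories, where
$$T=O\Big(\frac{H^{2\rho+2}\,\bar C}{\epsilon^{2\rho}}+\frac{H^4\log K}{\epsilon^2}\Big).$$

**Corollary 5.4.** Fix $\rho\ge1$ and $H=K=2$. Let $\bar C\ge1$ and $\epsilon\le1/25$, and let $d$ be at least a sufficiently large multiple of $\log(\bar C/\epsilon^{2\rho})$. Consider learners that have unlimited data and make width-one optimization calls. Under convex transfer $(\rho,\bar C)$, the minimax budget for suboptimality below $\epsilon$ is
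$$\widetilde\Theta\big(\bar C/\epsilon^{2\rho}\big).$$

*Proof.* The upper bound is Theorem 5.3. For the lower bound, use Theorem 4.1 with $\gamma=10\epsilon$ and $N=\lfloor\bar C/(2\gamma^{2\rho})\rfloor-1$. ∎

Theorems 5.1–5.3 are proved in Appendix B.

## 6 Offline Data with Online Interaction

In contextual bandits, Nguyen-Tang & Arora (2024) find no minimax statistical gain from combining offline and online data. In MDPs, Song et al. (2022) and Zhou et al. (2023) use online data to replace the pessimistic critic by regression. Theorem 4.1 shows that, in general, this replacement is impossible without online data.

**Corollary 6.1.** Consider instances in which $\pi^*$ has transfer $(1,6)$, learners that use regression calls, and the target $\mathrm{SubOpt}^{\pi^*}\le1/20$.

1. With offline data alone, $2^{\Omega(d)}$ calls are necessary, for any sample size.
2. With online episodes alone, $2^{\Omega(H)}$ episodes are necessary, for any number of calls.
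3. With both, $\mathrm{poly}(d,H,\log K)$ samples and $O(H^5\log K)$ calls suffice.

Part 1 is the new part. Part 2 is the standard tree example, and part 3 is a finite-horizon form of the argument of Zhou et al. (2023). Appendix C verifies both in our setting.

## 7 Discussion

Under policy transfer, offline RL of any horizon reduces to optimization over pairs of layers, and it does not reduce to optimization over single layers. Samples are controlled by the transfer factor of the class. The minimax cost of single-layer access is governed by the transfer factor of its convex hull.

Three questions remain.

- Our lower bounds are black-box and minimax, like those of Hazan & Koren (2016). They do not establish hardness for a particular architecture.
- Our sample bounds are polynomial, but we do not claim that their exponents are optimal.
- Theorem 5.1 uses whole trajectories and completeness for all policies. We do not know whether constant width suffices when either condition is dropped.

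---

## Appendix A. Proofs for Section 4

### A.1 A hidden correspondence between layers

Let $M$ be a large multiple of $2^H$. Each layer has states $[M]$, and the actions are $\{0,1\}$. The initial state is uniform, and $\mu$ always plays $0$.

For each $h\in[H]$ and $i\in[N]$, independently draw a uniformly random nested pair
$$W_{h,i}=(S^0_{h,i}\subset S^1_{h,i}),\qquad |S^a_{h,i}|=2^{a-h}M.$$
Call $W_{h,i}$ a *row*, and call $W_h=(W_{h,i})_i$ the *table* of layer $h$. We define $N+1$ dynamics.

- In dynamics $0$, the next state is always uniform.
- In dynamics $i\ge1$, action $a$ at state $x$ leads to a uniform point of $S^1_{h+1,i}$ if $x\in S^a_{h,i}$. Otherwise it leads to a uniform point of the complement.

Under $\mu$, every state is marginally uniform in all these dynamics, because $|S^0_{h,i}|=|S^1_{h+1,i}|$. Under the all-ones policy in dynamics $i\ge1$, the state $x_h$ is uniform on $S^1_{h,i}$.

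In *experiment $i$*, with law $\mathbb P_i$, we draw the tables and then an array $Z$ of $n+1$ independent state trajectories from dynamics $i$. The first $n$ follow $\mu$, and the last follows the all-ones policy.

A *tester* sees $Z$, makes $q$ adaptive queries, and accepts or rejects. A query names a layer $h$. It is answered by a label from a set of size $\Gamma$, together with one row of $W_h$ whose index is determined by the label. The label may be any function of $W_h$, $Z$ and the earlier answers.

**Lemma A.1.** If $\zeta=H(n+1)^2/M\le1/2$, then
$$\mathbb P_0(\mathrm{acc})-\frac1N\sum_{i=1}^N\mathbb P_i(\mathrm{acc})\le(H+1)\zeta+2^H\Big(\frac qN+\sqrt{\frac{Hq\log\Gamma}{2N}}\Big).$$

*Proof.* Fix the tester's randomness, and let $\tau$ be the transcript of answers.

*Step 1: rectangles.* Given $Z=z$, the transcript equals $\tau$ exactly when $W_h\in A_h(z,\tau)$ for all $h$, for suitable sets $A_h(z,\tau)$. For attainable $\tau$, define under the prior on tables
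$$a_{h,i}(w)=\frac{\Pr(W_h\in A_h\mid W_{h,i}=w)}{\Pr(W_h\in A_h)}.$$
This is the density, relative to the prior, of the posterior of $W_{h,i}$ in experiment $0$.

In experiment $i$, the array $Z$ depends only on the rows with index $i$. Conditioning on their values $w_1,\dots,w_H$ gives
$$\mathbb P_i(\tau\mid z,w_1,\dots,w_H)=\mathbb P_0(\tau\mid z)\prod_ha_{h,i}(w_h).$$
Since $\prod_ha_h\ge1-\sum_h(1-a_h)_+$ for nonnegative numbers $a_h$, it follows that
$$\mathbb P_i(\mathrm{acc})\ge\mathbb E_i\,\mathbb P_0(\mathrm{acc}\mid Z)-\sum_h\mathbb E_i\,\phi_{h,i}(Z,W_{h,i}),\tag{5}$$
where
$$\phi_{h,i}(z,w)=\sum_\tau\mathbb P_0(\tau\mid z)\,(1-a_{h,i}(w))_+\in[0,1].$$
Let $t_{h,i}=\mathbb E_0\phi_{h,i}(Z,W_{h,i})$. Under $\mathbb P_0$, the array $Z$ is independent of the tables. Hence $t_{h,i}$ is the expected total variation distance between the posterior and the prior of the row.

*Step 2: change of measure.* In every experiment, the probability that two trajectories meet at some layer is at most $\zeta$. The law of $(Z,W)$ is invariant under relabeling the states of any one layer. So, conditionally on no meeting, $Z$ is uniform over the arrays without a meeting. The first term in (5) is therefore at least $\mathbb P_0(\mathrm{acc})-\zeta$.

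By the same symmetry, for arrays $z$ without a meeting, $\mathbb P_i(Z=z,W_{h,i}=w)$ depends on $z$ only through its layer-$h$ part $z_h$. Each such $z_h$ has at least $(1-\zeta)M^{(n+1)(H-1)}$ completions without a meeting. Moreover,
$$\mathbb P_i(Z_h=z_h,W_{h,i}=w)\le2^{h-1}M^{-(n+1)}\Pr(W_{h,i}=w).$$
Thus $\mathbb P_i(z,w)\le2^H\mathbb P_0(z,w)$ on these arrays, and
$$\mathbb E_i\phi_{h,i}\le\zeta+2^Ht_{h,i}.$$

*Step 3: information.* Work in experiment $0$, given $Z=z$. Let $\theta(\tau)$ be the prior probability that the revealed rows have the values recorded in $\tau$.

Given $\tau$, the unrevealed rows follow their product prior, conditioned on an event of probability $\mathbb P_0(\tau|z)/\theta(\tau)$. The KL divergences of their marginals from the prior therefore sum to at most $\log\big(\theta(\tau)/\mathbb P_0(\tau|z)\big)$.

Two transcripts with the same label sequence first differ in the value of the same row. Their row events are therefore disjoint, which gives $\sum_\tau\theta(\tau)\le\Gamma^q$. By Jensen's inequality, the expected sum of the divergences is at most $q\log\Gamma$.

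At most $q$ rows are revealed. Pinsker's inequality and Cauchy–Schwarz now give
$$\sum_{h,i}t_{h,i}\le q+\sqrt{HNq\log\Gamma/2}.$$
Averaging (5) over $i$ finishes the proof. ∎

### A.2 The instances for Theorem 4.1

Let $H=2$. Add a sink with zero reward to layer 2. After action $1$, the process enters the sink with probability $1-\gamma$ and otherwise moves as in A.1. Set $r_1(x,a)=a$.

Let $\mathcal F_2=\{f^0,\dots,f^N\}$. These functions vanish at the sink. Elsewhere,
$$f^i(x,0)=\tfrac14\ \ (i\ge0),\qquad f^0(x,1)=\tfrac12,\qquad f^i(x,1)=\mathbf 1\{x\notin S^1_{2,i}\}\ \ (i\ge1).$$
The MDP $\mathsf M_i$ has dynamics $i$ and deterministic reward $r_2=f^i$.

The class $\mathcal F_1$ consists of the functions
$$f(x,0)=\begin{cases}s&x\in S^0_{1,i},\\ t&\text{otherwise,}\end{cases}\qquad f(x,1)=1+\gamma s,\qquad i\in[N],\ s,t\in[0,1].$$

*Completeness.* In $\mathsf M_i$ with $i\ge1$, the backup of $v=f(\cdot,\pi)$ has the displayed form, where $s$ and $t$ are the means of $v$ on $S^1_{2,i}$ and on its complement in $[M]$. In $\mathsf M_0$ it has that form with $s=t$.

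*Dimension.* On $k$ points with fixed thresholds, $\mathcal F_1$ produces at most $N(k+1)^2$ sign patterns. Together with $|\mathcal F_2|\le N+1$, this gives $d=O(\log N)$. Both spans have dimension at most $N+2$.

*Optimal policies.* Action $1$ is optimal at layer 1. At the non-sink states reached afterwards, the optimal action is $1$ in $\mathsf M_0$ and $0$ in $\mathsf M_i$ for $i\ge1$. The gap is $1/4$ in both cases.

*Transfer.* At layer 2, all $f\in\mathcal F_2$ have the same mean under $\pi^*$. It is $\gamma/2$ in $\mathsf M_0$ and $\gamma/4$ otherwise. So the left side of (1) vanishes on the whole convex hull.

At layer 1, let $\chi_0=1$ and $\chi_i=2\cdot\mathbf 1_{S^0_{1,i}}-1$. Call the tables *typical* if the Gram matrix of $\chi_0,\dots,\chi_N$ under the uniform law is at least $I/2$.

A member of $\mathcal F_1$ satisfies $f(\cdot,0)=\frac{s+t}2\chi_0+\frac{s-t}2\chi_i$, and these coefficients sum to $s$. Hence, for $f,g\in\mathrm{conv}\,\mathcal F_1$,
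$$(f-g)(\cdot,0)=\sum_i\alpha_i\chi_i,\qquad\mathbb E_{\pi^*}(f-g)=\gamma\sum_i\alpha_i,\qquad\Big|\sum_i\alpha_i\Big|\le1.$$
If $k$ of the coefficients are nonzero, typicality gives $(\sum_i\alpha_i)^2\le2k\|f-g\|^2$. We have $k\le3$ on $\mathcal F_1$ and $k\le N+1$ on its hull. This proves both transfer claims.

*Suboptimality.* Run the learner on the logged part of $Z$, and present the last trajectory as its fresh episode. Accept if it plays $1$ twice. The logged rewards are the same constants in all the MDPs.

Suboptimality equals the expected sum of the action gaps along the episode. The first-layer gap in $\mathsf M_0$ is at least $1/2$. Averaging over the tables therefore gives
$$\mathrm{SubOpt}(\mathsf M_0)\ge\tfrac\gamma4\big(1-\mathbb P_0(\mathrm{acc})\big),\qquad\mathrm{SubOpt}(\mathsf M_i)\ge\tfrac\gamma4\,\mathbb P_i(\mathrm{acc}).\tag{6}$$

### A.3 The instances for Theorem 4.2

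Use the dynamics of A.1 unchanged. For $h<H$, let $r_h(x,a)=3a/4$. The last reward is $1$ in $\mathsf M_0$ and $\mathbf 1\{x\notin S^1_{H,i}\}$ in $\mathsf M_i$.

Let $\mathcal F_H$ consist of these $N+1$ last rewards. For $h<H$, let $\mathcal F_h$ consist of the functions
$$f(x,a)=\tfrac34a+\begin{cases}s&x\in S^a_{h,i},\\ t&\text{otherwise,}\end{cases}\qquad i\in[N],\ s,t\in[0,H-h].$$
Completeness and $d=O(\log N)$ follow as in A.2.

*Optimal policies.* In $\mathsf M_0$ the all-ones policy is optimal. In $\mathsf M_i$, measure loss relative to collecting every reward of $3/4$ and a last reward of $1$.

Outside $S^1_{h,i}$, playing $1$ forever has zero loss. Let $\ell_h$ be the optimal loss averaged over $S^1_{h,i}$, so that $\ell_H=1$. Suppose $\ell_{h+1}>3/4$.

- On $S^0_{h,i}$, action $1$ is optimal, with loss $\ell_{h+1}$.
- On $S^1_{h,i}\setminus S^0_{h,i}$, action $0$ is optimal, with loss $3/4$.

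Thus $\ell_h=(\ell_{h+1}+3/4)/2>3/4$, and $\ell_1=3/4+2^{1-H}/4$. This optimal policy has the same state transitions as $\mu$. Its states are therefore marginally uniform.

*Squared transfer.* The last layer has factor one, since its functions ignore the action.

For $h<H$, let $f,g$ have indices $i,j$, and put $\Delta=f-g$. The function $\Delta(\cdot,a)$ is constant on each cell generated by $S^a_{h,i}$ and $S^a_{h,j}$, and its values on corresponding cells do not depend on $a$.

In expectation, each cell for $a=1$ is at most four times as large as the corresponding cell for $a=0$. Call the tables *typical* if this holds for the actual sizes with factor five, for all $h,i,j$. Then, with $x$ uniform,
$$\mathbb E_{\pi^*}\Delta^2\le\mathbb E\,\Delta(x,0)^2+\mathbb E\,\Delta(x,1)^2\le6\|\Delta\|^2.$$

*Suboptimality.* Simulate the learner on $Z$ with all last rewards in the log set to $1$. Accept if its first $H-1$ actions are all $1$.

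In $\mathsf M_i$, the simulated log differs from the real one with probability at most $n2^{1-H}$. An all-ones episode has loss $1$, and every other episode has loss at least $3/4$. Averaging over the tables gives
$$\mathrm{SubOpt}(\mathsf M_0)\ge\tfrac34\big(1-\mathbb P_0(\mathrm{acc})\big),\qquad\mathrm{SubOpt}(\mathsf M_i)\ge\tfrac14\big(\mathbb P_i(\mathrm{acc})-(n+1)2^{1-H}\big).\tag{7}$$
The assumption on $n$ gives $(n+1)2^{1-H}\le1/32$.

### A.4 Completing both proofs

In both constructions, $\mathcal F_h$ depends only on $W_h$. Each member is described by an index, one row, and at most four values.

In a general call, the rounded values take at most $4b$ bits per function. In an optimization call, break ties first by the tuple of indices, and then by a rule that uses only the objective and the rows with those indices. The indices and rows then determine the answer exactly. In both cases the simulated learner is a tester with $\Gamma=(N+1)2^{4b}$.

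For Theorem 4.2, set $N=16^H$ and $\gamma=1$. In either theorem, choose $M$ large enough that $(H+1)\zeta\le1/40$ and that the tables are atypical with probability at most $\gamma/(100H)$. Typicality only requires pairwise intersections of rows to be close to their means. By Hoeffding's inequality for sampling without replacement, $M=\mathrm{poly}(n,N,2^H,1/\gamma)$ suffices. States therefore have short descriptions.

For small $c$, the bound in Lemma A.1 is at most $1/20$. Draw $\mathsf M_0$ with probability $1/2$, and otherwise draw $\mathsf M_i$ with $i\in[N]$ uniform. By (6) or (7), the mean suboptimality is at least
$$\frac\gamma8\Big(1-\frac1{20}-\frac1{32}\Big)>0.11\gamma.$$
Atypical tables contribute at most $0.01\gamma$. So some instance with typical tables has suboptimality at least $\gamma/10$. ∎

## Appendix B. Proofs for Section 5

### B.1 Theorems 5.1 and 5.2

Fix a comparator $\pi$ with transfer $(\rho,C)$. Let $B\ge1$ and $2\beta\le1$.

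Call a round *good* if every empirical squared loss in the definition of the version spaces is within $\beta/2$ of its mean, uniformly over $h$, $k$, $u\in\mathcal F_h$ and $f\in\mathcal F_k$. The policy $p$ is fixed before the batch is drawn. So, by Lemma D.1(b) and Markov's inequality, a round fails to be good with probability $O(H^4\beta^{-1}\sqrt{d/m})$.

In a good round, each version space contains its regression function. All its members are within $\sqrt{2\beta}$ of that function.

To cover both theorems, we analyze Algorithm 1 for any nonempty compact blocks that satisfy the following conditions for some $\Lambda\ge1$.

1. For $(f,G)\in\mathcal B_{h,k}$, the functions $f$ and $G$ are linear combinations of members of $\mathcal F_k$ and $\mathcal F_h$, with coefficient $\ell_1$-norms at most $\Lambda$ and $2\Lambda$ respectively.
2. In a good round, $(Q_k^p,\,P_{h,k}\partial Q_k^p)\in\mathcal B_{h,k}$.
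3. In a good round, every $(f,G)\in\mathcal B_{h,k}$ satisfies
$$|\sigma_h(G-P_{h,k}\partial f)|\le\eta,\qquad\text{where }\eta=4\Lambda\psi(\sqrt{2\beta}).$$

**Lemma B.1.** Under conditions 1–3,
$$\mathrm{SubOpt}^\pi\lesssim\Lambda H^2\psi(\sqrt{2\beta})+\Lambda H^3\psi\Big(\frac H{\sqrt B}\Big)+\Lambda BH^4\Big(\sqrt{\frac{\log K}T}+\frac{H^4}\beta\sqrt{\frac dm}\Big).$$

*Proof.* By condition 1, $\widehat Q_k$ and $e_{h,k}$ are combinations of members of $\mathcal F_k$ with coefficient norm at most $2\Lambda H$. In particular, they are bounded by $2\Lambda H^2$.

Write
$$[\lambda,e]=\mathbb E_\mu\sum_a\lambda(x_k,a)\big(e(x_k,p)-e(x_k,a)\big),\qquad J=\sum_k\mathbb E_\mu\,\partial\widehat Q_k.$$
The population version of $\widehat L$ is $L=J+\sum_{h<k}[\lambda_{h,k},e_{h,k}]$. Steps 1–3 concern a good round.

*Step 1: pessimism.* The choice $\bar Q_h=Q_h^\mu$ and $(f_{h,k},G_{h,k})=(Q_k^p,P_{h,k}\partial Q_k^p)$ is feasible. By (3), it has $\widehat Q_k=Q_k^p$, all $e_{h,k}=0$, and $L=V^p-V^\mu$. The chosen critic therefore satisfies
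$$J+\sum_{h<k}[\lambda_{h,k},e_{h,k}]\le V^p-V^\mu+\zeta.\tag{8}$$
Here $\zeta$ is twice the supremum of $|\widehat L-L|$ over all $\bar Q_h\in\mathcal F_h$ and all pairs allowed by condition 1. Linearity and Lemma D.1(a) give $\mathbb E\zeta\lesssim\Lambda BH^4\sqrt{d/m}$.

*Step 2: the comparator's value.* The performance difference lemma gives $V^\pi-V^\mu=\sum_h\sigma_h(Q_h^\mu)$. By the definitions,
$$\sigma_h(P_{h,k}v)=(\nu_{h,k}-\nu_{h-1,k})(v).$$
Apply Proposition 3.2(b) to $\bar Q_h$ and condition 3 to $G_{h,k}$. This yields
$$V^\pi-V^\mu\le\sum_h\sigma_h(\widehat Q_h)-\sum_{h<k}(\nu_{h,k}-\nu_{h-1,k})(\partial f_{h,k})+H^2\eta.$$
Substitute $f_{h,k}=\widehat Q_k+e_{h,k}$. For each $k$, the terms containing $\widehat Q_k$ telescope over $h$ to $\mathbb E_\pi\partial\widehat Q_k-\mathbb E_\mu\partial\widehat Q_k$. Hence
$$V^\pi-V^\mu\le\mathrm{Adv}+J-\sum_{h<k}(\nu_{h,k}-\nu_{h-1,k})(\partial e_{h,k})+H^2\eta,\tag{9}$$
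where $\mathrm{Adv}=\sum_k\mathbb E_\pi[\widehat Q_k(x_k,\pi)-\widehat Q_k(x_k,p)]$.

*Step 3: a fixed comparator for the multipliers.* Let $w_{h,k}=\min\{\nu_{h,k}/\nu_{0,k},\,B\}$, with $0/0=0$. The set $U=\{x:\nu_{h,k}(x)>B\nu_{0,k}(x)\}$ satisfies $\nu_{0,k}(U)\le1/B$, and it is empty when $h=0$.

Let $e$ be a combination of members of $\mathcal F_k$ with coefficient norm at most $2\Lambda H$. We have $|\partial e|\le\mathrm{rg}\,e$, and $\mathrm{rg}$ is a seminorm at each state. So Proposition 3.2(a) gives
$$\big|\nu_{h,k}(\partial e)-\nu_{0,k}(w_{h,k}\,\partial e)\big|\le\nu_{h,k}(\mathbf 1_U\,\mathrm{rg}\,e)\le2\Lambda H\,\psi(H/\sqrt B).\tag{10}$$
Define
$$\lambda^*_{h,k}(x,a)=\big(w_{h-1,k}(x)-w_{h,k}(x)\big)\,\mu_k(a|x).$$
This function does not depend on the round, and $\|\lambda^*_{h,k}(x,\cdot)\|_1\le B$. It satisfies
$$[\lambda^*_{h,k},e]=\nu_{0,k}\big((w_{h-1,k}-w_{h,k})\,\partial e\big).$$
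Combining (8), (9) and (10) gives
$$V^\pi-V^p\le\mathrm{Adv}+\sum_{h<k}[\lambda^*_{h,k}-\lambda_{h,k},\,e_{h,k}]+H^2\eta+2\Lambda H^3\psi(H/\sqrt B)+\zeta.\tag{11}$$

*Step 4: regret.* In a round that is not good, (11) still holds after adding $O(\Lambda BH^4)$ to its right side, by boundedness.

Now average over the rounds. The first two terms of (11) become statewise Hedge regrets, integrated against the fixed state laws of $\pi$ and $\mu$. By Lemma D.2, they total $O(\Lambda BH^4\sqrt{\log K/T})$. Taking expectations proves the lemma. ∎

To make the bound at most $\epsilon/2$, first choose
$$B=CH^2\Big(\frac{\Lambda H^3}{c\epsilon}\Big)^{2\rho},\qquad 2\beta=\frac1C\Big(\frac{c\epsilon}{\Lambda H^2}\Big)^{2\rho}.$$
Then take $T=(\Lambda CH/\epsilon)^{O(\rho)}\log K$ and $m=d\,(\Lambda CH/\epsilon)^{O(\rho)}$.

*Proof of Theorem 5.1.* By (2) and Proposition 3.2(b), the blocks (4) satisfy conditions 1–3 with $\Lambda=1$. The budget is $O(H^2T)$, and $n=mT$.

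The learner uses the returned functions only as Hedge gains. Rounding them to $b$ bits adds $O(BH^42^{-b})$ to the averaged regrets, which is at most $\epsilon/2$ for the stated $b$. ∎

*Proof of Theorem 5.2.* For each $k$, find at most $D$ functions $g_j\in\mathcal F_k$ such that every member of $\mathcal F_k$ equals $\sum_jc_jg_j$ with all $|c_j|\le2$.

By Cramer's rule, a basis drawn from $\mathcal F_k$ with maximal Gram determinant has this property. Trying each size up to $D$ finds such a basis with width-one optimization calls of total cost at most $D^2$. When coordinates for the span are known, linear optimization calls also suffice (Awerbuch & Kleinberg, 2008).

Replace (4) by
$$\mathcal B_{h,k}=\Big\{\sum_jc_j\,(g_j,\,u_j-u_j'):\ |c_j|\le2,\ u_j\in\mathcal V_h(Y^p_{h,k}(g_j)),\ u_j'\in\mathcal V_h(Y^\mu_{h,k}(g_j))\Big\}.$$
The map $f\mapsto P_{h,k}\partial f$ is linear. So (2) and Proposition 3.2(b), applied to each $j$ separately, give conditions 1–3 with $\Lambda=2D$.

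A linear objective on this block separates over $j$, and is minimized at $c_j=\pm2$. For each sign, it remains to minimize a linear function over each of two version spaces with known labels. One regression call determines the threshold of such a version space, and one width-one optimization call finds the minimizer.

A round thus costs $O(DH^2)$. Finally, we may take $d\le D$. ∎

### B.2 Theorem 5.3

Let $m\ge3$ and $\delta=H\sqrt{d\log m/m}$.

Step 1 of Algorithm 2 minimizes a linear objective $\sum_jc_jf(z_j)$. Regression with weights $\theta|c_j|$ and labels $-\mathrm{sign}(c_j)/(2\theta)$ minimizes this objective up to an error of $\theta H^2\sum_j|c_j|$. Choose $\theta$ so that the error is at most $\delta$. Each round then uses $2H$ regression calls.

For any $f=(f_h)$ and any policy $p$, put $\Delta_h=\mathcal T_h^pf_{h+1}-f_h$. Telescoping gives
$$V^\pi-\mathbb Ef_1(x_1,p)=\sum_h\mathbb E_\pi[f_h(x_h,\pi)-f_h(x_h,p)]+\sum_h\mathbb E_\pi\Delta_h.\tag{12}$$

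Step 1 minimizes the empirical version of $\mathbb Ef_1(x_1,p)+\sum_h\langle\omega_h,\Delta_h\rangle$, and this quantity equals $V^p$ at $f=Q^p$. So, in round $t$,
$$V^\pi-V^{p^t}\le\mathrm{Adv}_t+\sum_h\big(\mathbb E_\pi\Delta_h^t-\langle\omega_h^t,\Delta_h^t\rangle\big)+\zeta_t.\tag{13}$$
Here $\mathrm{Adv}_t$ is the first sum in (12), and $\zeta_t$ is the sampling and optimization error. By Lemma D.1(a),
$$\mathbb E[\zeta_t\mid\text{past}]\lesssim\delta\sum_h(1+\|\omega_h^t\|).$$

Fix $h$ and omit it from the notation. Let $e^t=g^t-f^t$ and $s_t=\|e^t-\Delta^t\|$. Lemma D.1(c) gives $\mathbb Es_t^2\lesssim\delta^2$. Bars denote averages over rounds.

The function $\bar\Delta$ is a difference of two members of $\mathrm{conv}\,\mathcal F_h$. For $\xi\in(0,1]$ and $B=\sqrt{\bar C}\,\xi^{1-\rho}\ge1$, convex transfer gives
$$\mathbb E_\pi\bar\Delta\le\xi+B\|\bar\Delta\|,$$
because $y\le y^\rho\xi^{1-\rho}$ whenever $y\ge\xi$. Let $w=B\bar e/\|\bar e\|$, or $w=0$ if $\|\bar e\|=0$. Then
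$$\frac1T\sum_t\big(\mathbb E_\pi\Delta^t-\langle\omega^t,\Delta^t\rangle\big)\le\xi+\frac1T\sum_t\Big(\langle w-\omega^t,e^t\rangle+(B+\|\omega^t\|)s_t\Big).\tag{14}$$

The weight update is $\omega^{t+1}=\omega^t+(e^t-\alpha\omega^t)/(\alpha T)$. By induction $|\alpha\omega^t|\le H$ pointwise. Expanding $\|\omega^{t+1}-w\|^2$ and summing over $t$ gives
$$\frac1T\sum_t\langle w-\omega^t,\,e^t-\alpha\omega^t\rangle\le\frac{\alpha B^2}2+\frac{2H^2}{\alpha T}.$$
Since $\langle w-\omega^t,\omega^t\rangle\le(B^2-\|\omega^t\|^2)/2$, it follows that
$$\frac1T\sum_t\langle w-\omega^t,e^t\rangle\le\alpha B^2+\frac{2H^2}{\alpha T}-\frac\alpha{2T}\sum_t\|\omega^t\|^2.$$

The negative term absorbs all terms in (13) and (14) that are linear in $\|\omega^t\|$, through the inequality $y\|\omega\|\le\alpha\|\omega\|^2/2+y^2/(2\alpha)$. Lemma D.2 bounds the average of $\mathrm{Adv}_t$. Altogether,
$$\mathrm{SubOpt}^\pi\lesssim H\Big(\xi+\alpha B^2+\frac{H^2/T+\delta^2}\alpha+B\delta+H\sqrt{\frac{\log K}T}\Big).$$

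Take $\alpha=(H/\sqrt T+\delta)/B$ and $\xi=c\epsilon/H$. The bound is at most $\epsilon$ for $T=O(H^4(B^2+\log K)/\epsilon^2)$ and $m=\widetilde O(dT)$. ∎

## Appendix C. Proof for Section 6

*Part 1* is Theorem 4.1.

*Part 2.* Use the binary tree of depth $H$, with one unknown rewarding leaf, and let $\mu$ be optimal. Let $\mathcal F_h$ consist of the functions $s\mathbf 1_z$, where $s\in[0,1]$ and $z$ is a state-action pair at layer $h$.

This class is complete, has pseudo-dimension one, and does not depend on the leaf. After $m$ online episodes, the expected return under a uniformly random leaf is at most $(m+1)2^{-H}$.

*Part 3.* Run the Hedge actor for $T$ rounds. In each round, fit $f_H,\dots,f_1$ in turn to the labels $r_h+f_{h+1}(x_{h+1},p)$, and use these functions as gains. Each fit uses $m$ fresh samples, each taken from the log or from a rollout of $p$ by a fair coin.

By Lemma D.1(c), the expected squared residual $\Delta_h^2$ is $O(\delta^2)$ under both $\mu$ and $p$, with $\delta$ as in B.2. Apply (12) to $\pi^*$ and to $p$, and subtract:
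$$V^{\pi^*}-V^p=\mathrm{Adv}+\sum_h(\mathbb E_{\pi^*}-\mathbb E_p)\Delta_h.$$
Each $\Delta_h$ is a difference of members of $\mathcal F_h$, so (1) applies to it. With Lemma D.2, the suboptimality is $O(H^2\sqrt{\log K/T}+H\delta)$. The number of calls is $HT$. ∎

## Appendix D. Support Lemmas

**Lemma D.1.** Let $\widehat{\mathbb E}$ be the mean over $m\ge3$ independent, identically distributed trajectories.

(a) Let $c_a$ be fixed functions of the trajectory, and put $S=\sum_a|c_a|$. Then
$$\mathbb E\sup_{f\in\mathcal F_h}\Big|(\widehat{\mathbb E}-\mathbb E)\sum_ac_af(x_h,a)\Big|\lesssim H\sqrt{\frac{d\,\mathbb ES^2}m}.$$

(b) Fix $p,h,k$ and one of the three kinds of labels in Section 5.1. The expected supremum of $|(\widehat{\mathbb E}-\mathbb E)(u-Y)^2|$ over $u\in\mathcal F_h$ and $f\in\mathcal F_k$ is $O(H^2\sqrt{d/m})$.

(c) If a fixed label in $[0,H]$ has regression function $g^*\in\mathcal F_h$, then the least-squares fit has expected mean squared distance $O(H^2d\log m/m)$ from $g^*$.

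*Proof.* We use two published results.

- For every probability measure and every $s\in(0,1]$, the class $\mathcal F_h$ has an $L_2$ cover of radius $sH$ and log-size $O(d\log(2/s))$ (Haussler, 1995).
- Suppose a class with envelope $F$ has covers of radius $s\|F\|_{L_2}$ and of that log-size under every finitely supported measure. Then its expected uniform deviation is $O(\|F\|_{L_2}\sqrt{d/m})$ (van der Vaart & Wellner, 1996, Theorem 2.14.1).

For (a), take $F=HS$. Cauchy–Schwarz gives $\big(\sum_ac_a(f-f')\big)^2\le S\sum_a|c_a|(f-f')^2$. So a cover of $\mathcal F_h$ under the measure reweighted by $S|c_a|$ yields the required cover.

For (b), take $F=H^2$. The loss is $2H$-Lipschitz in each of $u$ and $Y$, and the labels are covered as in (a).

Part (c) is Theorem 11.5 of Györfi et al. (2002), after rescaling to $[0,1]$. ∎

**Lemma D.2** (Freund & Schapire, 1997). For $k\ge2$ experts and any sequence of gains in $[-G,G]$, Hedge with a tuned learning rate has average regret $O(G\sqrt{\log k/T})$ against every mixture of experts.
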